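# A SHORT PROOF OF ZAMAN'S THEOREM ON ASYMPTOTIC SUPREMA, WITH CORRECTIONS TO ITS STATEMENT

Claude

*Autonomous unpublished manuscript*

Let $S_n(y,\theta)$ be the average of $n$ i.i.d. random functions $y(X_i,\theta)$ with an integrable upper envelope, and let $T_m(y,\theta)=\mathbf E\max(y(X_1,\theta),-m)$. We give an elementary proof of the theorem of Zaman (1991) that, for discrete $X_i$ and each set $G$ of parameters, almost surely
$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\lim_{m\to\infty}\sup_{\theta\in G}T_m(y,\theta).$$
The proof uses only a diagonal subsequence, Fatou's lemma and the strong law for real variables. Adding Helly's selection theorem, we prove the extension to approximately discrete $y$ for closed $G$, under Zaman's regularity conditions and a covering property that his proof uses tacitly. The printed statements need these qualifications: examples show that neither closedness nor the covering property can be omitted, and that even in the discrete case the null set may have to depend on $G$.

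*AMS subject classifications.* Primary 60F15; secondary 62F12.

*Key words and phrases.* M-estimators, global dominance, truncated expectations, approximate discreteness, Helly selection.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. random elements of a measurable space $\mathscr X$, defined on a probability space $(\Omega,\mathscr F,\mathbf P)$. Let $\Theta$ be a set, and let $y:\mathscr X\times\Theta\to[-\infty,\infty)$ be measurable in $x$ for each $\theta$. We call $y$ *globally dominated* if $y(x,\theta)\le g(x)$ for all $x$ and $\theta$, where $g:\mathscr X\to[0,\infty)$ is measurable and $\mathbf Eg(X_1)<\infty$. (A null set of $x$ may first be discarded.) For such $y$, positive integers $m,n$ and $G\subseteq\Theta$, put
$$S_n(y,\theta)=\frac1n\sum_{i=1}^n y(X_i,\theta),\qquad T_m(y,\theta)=\mathbf E\max(y(X_1,\theta),-m),$$
$$\alpha(G)=\lim_{m\to\infty}\sup_{\theta\in G}T_m(y,\theta).$$
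The last limit is decreasing and may equal $-\infty$. Our subject is the identity
$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\alpha(G)\quad\text{almost surely.}\tag{1}$$
The supremum need not be measurable, so "almost surely" means outside a measurable null set.

Limits of this kind have been central to the consistency of M-estimators since Wald (1949). Perlman (1972) described the limit through the quantities $\mathbf E\sup_GS_n$. Zaman (1991) found the more explicit formula (1), first for discrete variables (his Theorem 1) and then for approximately discrete functions (his Theorem 3). We know of no proof other than his. It uses Mourier's (1953) strong law in the Banach space $l_1$, a Borel–Cantelli argument matching truncation levels to sample sizes, and a lemma on measurable approximation by upper semicontinuous functions.

We need none of these. Like Zaman, we choose near-maximizers $\theta_m$ of $T_m$ and apply Fatou's lemma. The difference is that we first pass to a subsequence along which $y(\cdot,\theta_m)$ converges: pointwise in the discrete case, and after increasing rearrangement in general. The lower bound in (1) then follows from the strong law for the single limit function.

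This step also closes a gap. The proof of Zaman's Lemma 2 treats the upper limit of a sequence of averages as the average of the upper limits. For the functions $(-1)^kx$, $k=1,2,\dots$, and fair signs $X_i$, the first tends to $0$ as $n\to\infty$, while the second equals $1$.

The other ingredients are familiar. The discrete upper bound is a finite approximation as in Blum (1955) and DeHardt (1971); for one-sided bracketing, see Dudley (1998). The neighborhoods in Section 4 are Wald's, and the reduction to discrete variables by choosing the first approximant is Zaman's. Quantile coupling is classical. Our Lemma 1 is close in spirit to Chung's (1951) uniform strong law and to the subsequence theorem of Komlós (1967), but uses neither. Peškir (1993) makes a different use of compactness of function families in proving consistency.

Read literally, Zaman's two theorems are false, and our statements differ from his in three ways.

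- His Theorem 1 asserts one null set for all $G$. This is true for the upper bound, but not for the identity. We prove the identity with the quantifiers of his abstract: for each $G$, almost surely.
- His Theorem 3 places no condition on $G$. We prove it whenever $\alpha(G)=\alpha(\bar G)$, in particular for closed $G$, and give two-sided bounds for every $G$.
- The proof of his Theorem 3 takes locally finite refinements from a fixed basis. We state their existence as a hypothesis.

Section 5 gives a counterexample to the omission of each qualification.

## 2. Suprema of averages of discrete variables

Here $\mathscr X\subseteq\{1,2,\dots\}$. Write $p_j=\mathbf P(X_1=j)$, and let $\hat p_{nj}$ be the proportion of $X_1,\dots,X_n$ equal to $j$.

**THEOREM 1.** *Let the $X_i$ be discrete and $y$ globally dominated. Then* (1) *holds for each $G\subseteq\Theta$. Moreover, outside a single null set, $\limsup_n\sup_GS_n(y,\theta)\le\alpha(G)$ for all $G\subseteq\Theta$.*

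PROOF. *Upper bound.* Put $h_j=\max(y(j,\theta),-m)+m$, so that $0\le h_j\le g(j)+m$. For every integer $K$ we have $S_n(y,\theta)+m\le\sum_j\hat p_{nj}h_j$ and $T_m(y,\theta)+m\ge\sum_{j\le K}p_jh_j$. Therefore
$$S_n(y,\theta)\le T_m(y,\theta)+\sum_{j\le K}|\hat p_{nj}-p_j|\,(g(j)+m)+\frac1n\sum_{i=1}^n(g(X_i)+m)I\{X_i>K\}.$$
The last two terms do not involve $\theta$. By the strong law, outside one null set and for all $m$ and $K$, their sum converges to $\mathbf E[(g(X_1)+m)I\{X_1>K\}]$. Take the supremum over $G$, and let $n$, then $K$, then $m$ tend to infinity.

*Lower bound.* We may assume $\alpha(G)>-\infty$. Choose $\theta_m\in G$ with $T_m(y,\theta_m)\to\alpha(G)$. Along a diagonal subsequence, $y(j,\theta_m)$ converges for every $j$ to some $f(j)\in[-\infty,g(j)]$. The truncations $\max(y(j,\theta_m),-m)$ have the same limit and are at most $g(j)$, so Fatou's lemma gives $\mathbf Ef(X_1)\ge\alpha(G)$. In particular, $f(X_1)$ is integrable. For each $n$, taking the limit along the subsequence,
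$$\sup_{\theta\in G}S_n(y,\theta)\ge\lim_mS_n(y,\theta_m)=\frac1n\sum_{i=1}^nf(X_i).$$
By the strong law, the right side converges almost surely to $\mathbf Ef(X_1)\ge\alpha(G)$. □

## 3. Approximately discrete functions

From now on $\mathscr X$ is arbitrary. Let $\Theta$ be a separable metric space with metric $\rho$, and fix a countable basis $\mathscr B_0$ of nonempty open sets. The next three definitions are Zaman's.

The function $y$ is *supremely measurable* if $\sup_{\theta\in B}y(x,\theta)$ is measurable in $x$ for each $B\in\mathscr B_0$. This property does not depend on the countable basis chosen, since every open set is a countable union of basic sets.

It is *locally upper semicontinuous* if for each $\theta$, and all $x$ outside a null set that may depend on $\theta$,
$$\lim_{r\downarrow0}\ \sup_{\rho(\psi,\theta)<r}y(x,\psi)=y(x,\theta).$$

It is *approximately discrete* if there are functions $d_1,d_2,\dots:\Theta\to[-\infty,\infty)$, each bounded above, with the following property for almost every $x$. Given $\varepsilon>0$ and a locally finite cover $\mathscr B\subseteq\mathscr B_0$ of $\Theta$, some $d_j$ satisfies
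$$\max(y(x,\theta),-1/\varepsilon)\le d_j(\theta)\qquad\text{for all }\theta\in\Theta,\tag{2}$$
$$\sup_{\theta\in B}d_j(\theta)\le\sup_{\theta\in B}\max(y(x,\theta),-1/\varepsilon)+\varepsilon\qquad\text{for all }B\in\mathscr B.\tag{3}$$

The last definition has content only if $\mathscr B_0$ contains enough locally finite covers. The property used in the proof of Zaman's Theorem 3 is this:

**(R)** Every open cover of $\Theta$ is refined by a locally finite cover $\mathscr B\subseteq\mathscr B_0$.

REMARK. If $\Theta$ is locally compact, every basis satisfies (R). To see this, exhaust $\Theta$ by compact sets $K_r\subseteq\operatorname{int}K_{r+1}$, with $K_r$ empty for $r\le0$. Cover each $K_r\setminus\operatorname{int}K_{r-1}$ by finitely many basic sets that miss $K_{r-2}$ and lie in members of the given cover.

In general, some countable basis satisfies (R). Embed $\Theta$ in the Hilbert cube and take the nonempty traces of a countable basis of the cube. An open cover of $\Theta$ extends to a family of open subsets of the cube. Their union is locally compact, so the first case applies to it.

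## 4. Suprema of averages of approximately discrete functions

**THEOREM 2.** *Assume* (R). *Let $y$ be globally dominated, supremely measurable, locally upper semicontinuous and approximately discrete. Then for each $G\subseteq\Theta$, almost surely,*
$$\alpha(G)\le\liminf_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)\le\limsup_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)\le\alpha(\bar G).\tag{4}$$
*Hence* (1) *holds whenever $\alpha(G)=\alpha(\bar G)$, and in particular for every closed $G$.*

REMARK. If in addition $\theta\mapsto y(X_1,\theta)$ is continuous in probability, then each $T_m(y,\cdot)$ is continuous by dominated convergence. In that case (1) holds for every $G$.

PROOF. The first inequality needs only dominance. We repeat the argument of Section 2 with quantile functions.

**LEMMA 1.** *For arbitrary $\mathscr X$ and $\Theta$, if $y$ is globally dominated and $G\subseteq\Theta$, then $\liminf_n\sup_GS_n(y,\theta)\ge\alpha(G)$ almost surely.*

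PROOF. Assume $\alpha(G)>-\infty$, and choose $\theta_m\in G$ with $T_m(y,\theta_m)\to\alpha(G)$. It suffices to prove the bound for the measurable variables $Z_n=\sup_mS_n(y,\theta_m)$.

Let $q_m:(0,1)\to[-\infty,\infty)$ be the quantile function of $y(X_1,\theta_m)$, and let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$. For each fixed $m$, the sequences $(q_m(U_i))_i$ and $(y(X_i,\theta_m))_i$ have the same law. The $q_m$ are nondecreasing, so by Helly's selection theorem (applied to $\arctan q_m$) a subsequence converges everywhere to a function $q$. The truncations $\max(q_m,-m)$ have the same limit, and they lie below the quantile function of $g(X_1)$, which is finite and integrable. By Fatou's lemma, $q(U_1)$ is integrable and $\mathbf Eq(U_1)\ge\alpha(G)$.

Fix a real number $a<\alpha(G)$ and integers $N\le M$. For every $m$, since $Z_n\ge S_n(y,\theta_m)$,
$$\mathbf P\Big(\min_{N\le n\le M}Z_n\le a\Big)\le\mathbf P\Big(\min_{N\le n\le M}\frac1n\sum_{i=1}^nq_m(U_i)\le a\Big).$$
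Along the subsequence, the minimum on the right converges pointwise to the corresponding minimum for $q$. Since $[-\infty,a]$ is closed, Fatou's lemma for the indicators shows that the inequality persists with $q$ in place of $q_m$. Letting $M\to\infty$ gives
$$\mathbf P(Z_n\le a\text{ for some }n\ge N)\le\mathbf P\Big(\frac1n\sum_{i=1}^nq(U_i)\le a\text{ for some }n\ge N\Big).$$
Because $\mathbf Eq(U_1)>a$, the strong law makes the right side tend to $0$ as $N\to\infty$. Thus $\liminf_nZ_n\ge a$ almost surely. Let $a$ increase to $\alpha(G)$ along a sequence. □

We now deduce the last inequality of (4) from Theorem 1, using basic sets as the parameters. We may assume that $G$ is closed and nonempty. Fix a real number $a>\alpha(G)$ and any $m$ large enough that $\sup_GT_m(y,\theta)<a$. For $B\in\mathscr B_0$, the function
$$h_B(x)=\sup_{\theta\in B}\max(y(x,\theta),-m)$$
is measurable and lies between $-m$ and $g$. By local upper semicontinuity and dominated convergence, each $\theta\in G$ has a neighborhood $V(\theta)\in\mathscr B_0$ with $\mathbf Eh_{V(\theta)}(X_1)<a$.

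Apply (R) to the cover consisting of these neighborhoods and $\Theta\setminus G$. Call the refinement $\mathscr B$, and let $\mathscr G$ be the collection of its members that meet $G$. Then $\mathscr G$ is countable and covers $G$. Each $B\in\mathscr G$ lies in some $V(\theta)$, so $\mathbf Eh_B(X_1)<a$.

Put $z(j,B)=\sup_Bd_j$. By (2) and (3) with $\varepsilon=1/m$, for almost every $x$ there is a $j$ such that
$$h_B(x)\le z(j,B)\le h_B(x)+1/m\qquad\text{for all }B\in\mathscr G.\tag{5}$$
Let $J(x)$ be the least such $j$, and put $J(x)=1$ if there is none. For each $j$, (5) consists of countably many measurable conditions on $x$. So $J$ is measurable, and the $J(X_i)$ are i.i.d. and discrete.

By (5), almost surely $-m\le z(J(X_1),B)\le g(X_1)+1$ for all $B\in\mathscr G$. Hence $z$ is globally dominated, and truncation below $-m$ does not change its expectations. Theorem 1, with parameter set $\mathscr G$, now gives almost surely
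$$\begin{aligned}\limsup_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)&\le\lim_{n\to\infty}\sup_{B\in\mathscr G}\frac1n\sum_{i=1}^nz(J(X_i),B)\\&=\sup_{B\in\mathscr G}\mathbf Ez(J(X_1),B)\le a+\frac1m.\end{aligned}$$
Let $m\to\infty$, and then let $a$ decrease to $\alpha(G)$ along a sequence. □

## 5. Counterexamples to the unqualified statements

The proofs above do not depend on this section, which justifies the three qualifications listed in the Introduction.

EXAMPLE 1 (*The null set in Theorem 1 may have to depend on $G$*). Let $p_j>0$ for all $j\ge1$. Let $\Theta$ consist of the nonnegative sequences $\theta=(\theta_j)$ with $\sum_jp_j\theta_j\le1/2$, and put $y(j,\theta)=-\theta_j$. Then $y$ is globally dominated, and $\alpha(\{\theta\})\ge-1/2$ for every $\theta$.

Since $\mathbf E(1/p_{X_1})=\infty$, we have $\sum_n\mathbf P(np_{X_n}\le\delta)=\infty$ for each $\delta>0$. The second Borel–Cantelli lemma gives $\liminf_nnp_{X_n}=0$ for almost every $\omega$. Fix such an $\omega$, choose $n_1<n_2<\cdots$ with $\sum_kn_kp_{X_{n_k}(\omega)}\le1/2$, and set
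$$\theta_j=\sum_kn_kI\{X_{n_k}(\omega)=j\}.$$
Then $\theta\in\Theta$, but at this $\omega$ we have $S_{n_k}(y,\theta)\le-1$ for all $k$. So almost every $\omega$ violates the identity for some one-point set $G$.

The other two examples adapt the Bernoulli array of Zaman (1991, Section 5). In both, $\mathscr X$ is the space of sequences $x=(x_1,x_2,\dots)$ of zeros and ones, with independent fair coordinates. Almost surely, for each $n$ there is a coordinate in which all of $X_1,\dots,X_n$ equal $1$.

EXAMPLE 2 (*The identity can fail when $G$ is not closed*). Let $\Theta=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. Let $\mathscr B_0$ consist of the singletons $\{j\}$ and the tails $\{j,j+1,\dots,\infty\}$, for $j<\infty$. Compactness gives (R). Put $y(x,j)=x_j$ and $y(x,\infty)=1$. This function is bounded, upper semicontinuous and supremely measurable.

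It is also approximately discrete. Take as approximants the countably many $\{0,1\}$-valued functions with finitely many zeros. A locally finite cover $\mathscr B$ of $\Theta$ is finite. The function equal to $y(x,\cdot)$ on the singletons in $\mathscr B$ and to $1$ elsewhere is therefore an approximant, and it satisfies (2) and (3).

All hypotheses of Theorem 2 thus hold. Yet for $G=\{1,2,\dots\}$ we have $\alpha(G)=1/2$, while almost surely $\sup_GS_n(y,\theta)=1$ for all $n$.

EXAMPLE 3 (*The identity can fail without* (R)). Let $\Theta=l_2$, with a countable basis $\mathscr B_0$ of open balls. Corson (1961) proved that an infinite-dimensional reflexive Banach space has no locally finite cover by bounded closed convex sets. Taking closures preserves local finiteness, so $\mathscr B_0$ contains no locally finite cover. Approximate discreteness therefore holds vacuously.

Let $e_1,e_2,\dots$ be orthonormal. Put $y(x,e_j)=x_j$, and $y(x,\theta)=0$ for all other $\theta$. Each $y(x,\cdot)$ is the indicator of a closed set, so $y$ is bounded and upper semicontinuous. It is supremely measurable because each supremum involves only countably many coordinates. For the closed set $G=\Theta$ we again have $\alpha(G)=1/2$ and $\sup_GS_n(y,\theta)=1$ almost surely.

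## 6. Concluding remarks

The qualifications on $G$ and on the null set do not affect the application to consistency under global dominance. That application involves only $\Theta$ and the countably many closed sets $G_k=\{\theta:\rho(\theta,\theta_0)\ge1/k\}$. Suppose that the hypotheses of Theorem 2 hold and that $\alpha(G_k)<\alpha(\Theta)$ for all $k$. Then, outside one null set, every sequence $\hat\theta_n$ with $\sup_\Theta S_n(y,\theta)-S_n(y,\hat\theta_n)\to0$ eventually stays outside each $G_k$, and so converges to $\theta_0$.

The proof of Theorem 2 also uses less than approximate discreteness. Local finiteness serves only to invoke the definition, and the functions $d_j$ enter only through the numbers $z(j,B)$. Thus (R) and approximate discreteness may together be replaced by one condition: for each $m$, every open cover has a refinement $\mathscr B\subseteq\mathscr B_0$ and an array of real numbers $z(j,B)$, bounded above for each $j$, such that almost every $x$ satisfies the inequalities in (5) for some $j$ and all $B\in\mathscr B$.
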